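# Transaction Costs and Estimation in High-dimensional Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximal expected log-utility in a Merton market with $d$ stocks and a proportional transaction cost $\lambda$. The covariance matrix is known, with bounded variances and arbitrary correlations. The drifts are known or are estimated under a log-concave prior. For small $\lambda$ we determine this utility up to an arbitrarily small relative error and an additive error of order $\lambda^{-2/3}(\log 2d)^{1/3}$. The leading term is computed from convex programs whose size is linear in $d$. It lies between $c_*\approx0.488$ and $1$ times the frictionless utility under the $L_1$-constraint $1/(2\lambda)$, and both constants are sharp. For equicorrelated stocks with i.i.d. normal drifts, we find the exact asymptotics as $\lambda\to0$ and $\lambda d\to\infty$. The utility then grows like $\sqrt{\log(\lambda d)}/\lambda$, and equal weighting of the most extreme stocks is asymptotically optimal.

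KEY WORDS: optimal investment, transaction costs, estimation effects, lasso, curse of dimensionality, vast portfolios

## 1 Introduction

An investor with logarithmic utility trades a bond and a large number $d$ of stocks whose drifts must be learnt from prices. Gandy and Veraart (2013) analysed this situation without trading costs. They showed that the utility of the Merton strategy grows linearly in $d$, that plug-in estimation can send it to $-\infty$, and that an $L_1$-constraint prevents this collapse. They also proposed equal weighting of the most extreme stocks (EWE). Their Section 8 asks what happens under proportional transaction costs. They regard that problem as out of reach in high dimensions, even numerically and with known parameters.

How much can the investor earn in a vast market when every trade is costly, and with which strategy? We give three results.

First, we solve the problem to leading order, uniformly in the dimension, when the cost $\lambda$ is small and the utility is large compared with $\lambda^{-2/3}(\log 2d)^{1/3}$. The covariance matrix is known and its correlations are arbitrary. The drifts may have any log-concave prior. At a fixed relative accuracy, the value and a strategy are obtained from convex programs with $O(d)$ variables (Theorems 4.1 and 4.2).

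Second, transaction costs act like an $L_1$-constraint with bound $1/(2\lambda)$. The leading term agrees with the constrained frictionless value up to a sharp universal factor $c_*\approx0.488$ (Theorem 3.3).

Third, in the equicorrelated market of Gandy and Veraart with normal drifts and $\lambda\to0$, linear growth ends when $d$ is of order $1/\lambda$. Beyond that point an EWE-strategy with about $2/\lambda$ stocks is asymptotically optimal among all strategies (Theorem 5.1).

The problem with one stock was solved by Taksar et al. (1988) and Davis and Norman (1990). With several stocks it leads to a multidimensional free boundary problem, see Akian et al. (2001) and Muthuraman and Kumar (2006). It reduces to one dimension for independent stocks and exponential utility (Liu, 2004), or when only one stock is costly to trade (Hobson et al., 2019). The small-cost expansion of Possamaï et al. (2015) keeps $d$ fixed, and its corrector again solves a $d$-dimensional free boundary problem.

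For many assets, Emschwiller et al. (2021) propose a mean-field approximation in a one-factor model with position limits and conjecture that it becomes exact. Klein et al. (2012) characterise asymptotic arbitrage under small costs. We are not aware of an earlier solution that is uniform in both $d$ and the correlations.

Several ingredients are known. Transaction costs limit leverage in one asset (Guasoni and Mayerhofer, 2019). Links between costs and regularisation in one-period problems appear in Brodie et al. (2009) and Olivares-Nadal and DeMiguel (2018). Our comparison model is the futures market of Janeček and Shreve (2010) and Bichuch and Shreve (2013). Its log-optimal strategy for one contract is derived in Dostál and Klůjová (2015), and Lemma 3.2 restates that case in a convenient form. Our upper bound adapts the method of smoothing a discrete value function from Krylov (2000).

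The main idea is as follows. In a vast market, wealth moves much faster than individual prices or drift estimates. On this fast time scale, the only randomness that matters is the scalar noise in the investor's own wealth. A scenario tree for that noise does not grow with $d$.

Section 2 defines the model. Section 3 relates costs to the $L_1$-constraint, Section 4 contains the main theorem, and Section 5 lets $d\to\infty$. Sections 6 and 7 discuss the results and conclude. All proofs are in the appendix.

## 2 Model Definition

### 2.1 The Financial Market and the Investor's Information

We express prices in units of the bond. On a filtered probability space satisfying the usual conditions, let
$$dS_i=S_i\,dR_i,\qquad dR_t=m_t\,dt+\sigma\,dB_t .$$
Here $B$ is a $d$-variate Brownian motion for the investor's filtration $(\mathcal F_t)$. The process $m$ is continuous and adapted, with $\mathbb E\|m_0\|_\infty<\infty$. The matrix $\sigma\ne0$ is constant. We write $\Sigma=\sigma\sigma^\top$ and $\bar\sigma^2=\max_i\Sigma_{ii}$.

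**Assumption 2.1.** There is a constant $\beta\geq0$ such that, for all bounded stopping times $\tau$ and all $s\ge0$,
$$\mathbb E\big[\|m_{\tau+s}-m_\tau\|_\infty\mid\mathcal F_\tau\big]\le\beta\sqrt s .$$

Known constant drifts give $\beta=0$. Estimated drifts are covered by the next lemma.

**Lemma 2.2.** *Suppose $dR=\mu\,dt+\sigma\,dW$, where $\sigma$ is invertible and $\mu$ has a log-concave density and is independent of $W$. Let $\mathcal F_t$ be generated by the prices on $[-t_{est},t]$, where $t_{est}>0$. Then the model above holds with $m_t=\mathbb E[\mu\mid\mathcal F_t]$, and Assumption 2.1 holds with $\beta=\bar\sigma\sqrt{2\log 2d}/t_{est}$.*

### 2.2 Transaction Costs and the Investor's Objective

Stock $i$ is bought at $(1+\lambda)S_i$ and sold at $(1-\lambda)S_i$, where $0<\lambda<1$. A strategy is an adapted càdlàg process $\varphi$ of share holdings, of finite variation, with $\varphi_{0-}=0$. The amounts invested and the wealth at mid prices are
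$$h_i=\varphi_iS_i,\qquad X_t=1+\int_0^th^\top dR-\lambda\sum_{i=1}^d\int_{[0,t]}S_i\,|d\varphi_i| .\tag{2.1}$$
The liquidation value of the portfolio and the cost of acquiring it are
$$L=X-\lambda\|h\|_1,\qquad A=X+\lambda\|h\|_1 .$$
A strategy is admissible if $L\ge0$ at all times. We study
$$V=\sup_{\varphi\text{ admissible}}\mathbb E\log L_T .$$
In the setting of Lemma 2.2 the expectation also averages over $\mu$, as in Gandy and Veraart (2013). The supremum then covers every way of using the observed prices.

### 2.3 A Comparison Market

The *futures market* with constant drift $m\in\mathbb R^d$ is obtained by keeping $dR=m\,dt+\sigma\,dB$ and putting $S_i\equiv1$ in (2.1). Its positions change only through trading. With $V^{fut}(T)$ denoting its maximal utility, we set
$$\Gamma(m)=\limsup_{T\to\infty}V^{fut}(T)/T .$$
For $\|\pi\|_1=1$, let $\Gamma^\pi(m)\le\Gamma(m)$ be the same quantity when only multiples of $\pi$ may be held. It is the growth rate of a one-asset futures market with drift $m^\top\pi$, volatility $\|\sigma^\top\pi\|_2$ and cost $\lambda$.

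## 3 Transaction Costs and the $L_1$-restricted Strategy

The growth rate of the frictionless $L_1$-restricted strategy with bound $1/(2\lambda)$ is
$$G(m)=\max\Big\{\pi^\top m-\tfrac12\pi^\top\Sigma\pi:\ \|\pi\|_1\le\tfrac1{2\lambda}\Big\}.$$
Let $\mathcal G=\mathbb E\int_0^TG(m_t)\,dt$, which is finite under Assumption 2.1.

### 3.1 An Upper Bound

**Proposition 3.1.** *Under Assumption 2.1, $V\le(1+\lambda)\mathcal G$. Moreover, $\Gamma(m)\le G(m)$ for every $m$.*

### 3.2 Trading a Single Fund

For $\kappa\ge0$, let $y(\kappa)\ge0$ be the solution of $\sinh 2y-2y=2\kappa$.

**Lemma 3.2.** *Let $\|\pi\|_1=1$, $a=|m^\top\pi|$ and $s=\|\sigma^\top\pi\|_2$. If $s>0$, then*
$$\Gamma^\pi(m)=\frac{a^2}{2s^2\cosh^2y(\lambda a/s^2)} .$$
*If $s=0$, then $\Gamma^\pi(m)=a/(2\lambda)$.*

Define
$$\Theta(\kappa)=\frac1{\cosh^2y(\kappa)}\times\begin{cases}1,&\kappa\le1/2,\\ 4\kappa^2/(4\kappa-1),&\kappa\ge1/2.\end{cases}$$
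This function is positive and continuous, and $\Theta(0)=1$. Since
$$\frac{\kappa}{\cosh^2y(\kappa)}=\tanh y-\frac{y}{\cosh^2y}\to1\qquad(\kappa\to\infty),\tag{3.1}$$
it extends continuously by $\Theta(\infty)=1$. Hence $c_*=\min\Theta$ is positive. Numerically, $c_*\approx0.488$.

**Theorem 3.3.** *Suppose $G(m)>0$ is attained at $\pi^*$, and let $\kappa=\lambda\|\pi^*\|_1\,m^\top\pi^*/(\pi^{*\top}\Sigma\pi^*)\in(0,\infty]$. Then*
$$c_*G(m)\le\Theta(\kappa)G(m)\le\Gamma(m)\le G(m).$$
*For $d=1$ we have $\Gamma(m)=\Theta(\kappa)G(m)$. In particular, neither $c_*$ nor $1$ can be improved.*

## 4 The Optimal Utility for a General Covariance Matrix

### 4.1 A Convex Program of Linear Size

Fix $m\in\mathbb R^d$, a number $g>0$ with $g\ge G(m)$, and an integer $n$. Put
$$N=n^{28},\qquad\Delta=n^{-26}/g .$$
Let $Q(z)$ be obtained by truncating $z$ to $[-n,n]$ and rounding towards zero to a multiple of $n^{-20}$. Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi=Q(Z)$, where $Z$ is standard normal.

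A *plan* consists of triples $(x_k,h_k,s_k)\in\mathbb R\times\mathbb R^d\times\mathbb R$ for $0\le k<N$, where the $k$th triple is a function of $\xi_1,\dots,\xi_k$. Set $x_0^-=1$, $h_{-1}=0$ and
$$x^-_{k+1}=x_k+m^\top h_k\Delta+s_k\sqrt\Delta\,\xi_{k+1}.$$
A plan must satisfy
$$x_k+\lambda\|h_k-h_{k-1}\|_1\le x_k^-,\tag{4.1}$$
$$(1+1/n)\lambda\|h_k\|_1\le x_k,\qquad\|\sigma^\top h_k\|_2\le s_k\le n^3\sqrt g\,x_k .\tag{4.2}$$
Its *value* is
$$\frac1{N\Delta}\,\mathbb E\log\big(x_N^--\lambda\|h_{N-1}\|_1\big).$$
Let $\Gamma_n(m,g)$ be the largest value. This is a convex program with at most $\exp(n^{29})\,d$ variables for large $n$.

**Theorem 4.1.** *There are universal constants $C$ and $n_0$ such that, for all $d,m,\sigma,\lambda$, all $g$ as above and all $n\ge n_0$,*
$$|\Gamma_n(m,g)-\Gamma(m)|\le Cg/n .$$

If $G(m)>0$, we may take $g=G(m)$. By Theorem 3.3, the relative error is then $O(1/n)$ in every dimension.

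### 4.2 The Main Result

**Theorem 4.2.** *There is a universal constant $p$ with the following property. Suppose Assumption 2.1 holds, $0<\delta\le1/2$ and $\lambda\le\delta^p$. Put*
$$U=\mathbb E\int_0^T\Gamma(m_t)\,dt,\qquad\mathcal R=1+T\lambda^{-2/3}\big(\bar\sigma^2+\beta^{2/3}\big).$$

*(i) We have*
$$|V-U|\le\delta U+\delta^{-p}\mathcal R .$$
*The lower bound on $V$ is achieved by a strategy computed from the programs of Section 4.1, each with at most $\exp(\delta^{-p})\,d$ variables.*

*(ii) Let $\mathcal P$ be a finite set of portfolios with $\|\pi\|_1=1$. If each plan is restricted to multiples of the $\pi\in\mathcal P$ for which $\Gamma^\pi(m_t)$ is currently largest, the strategy has expected utility at least*
$$\mathbb E\int_0^T\max_{\pi\in\mathcal P}\Gamma^\pi(m_t)\,dt-\delta U-\delta^{-p}\mathcal R .$$

The strategy divides time into short windows. At the start of a window it freezes the drift estimate and solves the program. It then follows the optimal plan, reading $\xi_k$ from the noise in the current portfolio. Within each step it restores a position whenever the log price of that stock has moved by $\lambda^{2/3}$.

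Thus, to this order, estimation enters only through the current posterior mean. The investor need not anticipate future learning.

The power of $\lambda$ in $\mathcal R$ is optimal.

**Proposition 4.3.** *There is a constant $c>0$ such that, for every $\lambda$, some market with $d=2$, $\bar\sigma=1$ and $\beta=0$ has $U\ge cT\lambda^{-2/3}$ and $V\le U/4$.*

## 5 Expected Utility as $d\to\infty$

We now take the running example of Gandy and Veraart (2013),
$$\Sigma=\eta^2\big[(1-\rho)I+\rho\mathbf 1\mathbf 1^\top\big],\qquad\eta>0,\quad0<\rho<1 .$$
The excess drifts are i.i.d. $N(\mu_0,\nu^2)$ with $\nu>0$, and they are estimated as in Lemma 2.2. Only $\lambda$ may vary with $d$. Put $v=\eta^2(1-\rho)$ and
$$\nu_t=\frac{\nu^2}{\sqrt{\nu^2+v/(t+t_{est})}},\qquad\Lambda_t(\omega)=\min_{a\ge0}\Big\{\frac{\mathbb E(\nu_t|Z|-a)_+^2}{2v}+\frac a{2\omega}\Big\}.$$

**Theorem 5.1.** *In this market, let $d\to\infty$.*

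*(i) If $\lambda d\to0$, then $V\sim\dfrac d{2v}\displaystyle\int_0^T\nu_t^2\,dt$.*

*(ii) If $\lambda d\to\omega\in(0,\infty)$, then $V\sim U$. All limit points of $V/\big(d\int_0^T\Lambda_t(\omega)\,dt\big)$ lie in $[c_*,1]$.*

*(iii) If $\lambda\to0$ and $\lambda d\to\infty$, then*
$$V\sim\frac{\sqrt{2\log(\lambda d)}}{2\lambda}\int_0^T\nu_t\,dt .\tag{5.1}$$
*This is attained by the strategy of Theorem 4.2(ii) with an equally weighted fund. The fund is long the $\lceil1/\lambda\rceil$ stocks with the highest estimated drifts and short the $\lceil1/\lambda\rceil$ stocks with the lowest.*

*(iv) If $\delta\le1/2$ and $\lambda\le\delta^p$ are fixed, all limit points of the ratio of the left side of (5.1) to the right side lie in $[1-\delta,1+\lambda]$.*

*If the drifts are revealed to the investor, the same statements hold with $\nu_t=\nu$.*

**Remark 5.2.** Transaction costs change the effect of estimation. Compared with an informed investor, an uninformed one retains the time average of $(\nu_t/\nu)^2$ in case (i), but the time average of $\nu_t/\nu$ in case (iii). For $\nu=0.03$, $v=0.09$, four years of data and a short horizon, these fractions are about 4% and 20%.

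## 6 Discussion

Theorem 4.2 is informative when $U$ is large compared with $\mathcal R$. In Section 5 this holds when $\lambda d$ stays away from zero, since $U$ is then at least of order $1/\lambda$. For a fixed market with invertible $\Sigma$ and $\lambda\to0$, the theorem says nothing, and the classical expansions are the appropriate tool.

The exponent $p$ is large, and we have not tried to reduce it. The programs of Section 4.1 show that the required size is linear in $d$ at any fixed accuracy, but they are not a practical algorithm. The single-fund rule behind Theorem 3.3 needs only one lasso problem and one scalar equation.

As in the Davis–Norman model, borrowing and short selling are limited only by solvency. The strategies can have leverage of order $1/\lambda$ and need continuous monitoring. They also use the prior of the drifts, although the composition of the fund in Theorem 5.1(iii) depends only on the ranks of the realised returns.

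## 7 Conclusions

For small proportional costs and large attainable utility, the multi-asset problem with estimated drifts reduces to convex programs of size linear in the number of stocks. Its leading term equals the $L_1$-restricted Merton value up to a sharp constant. In the equicorrelated normal model with $\lambda\to0$ and $\lambda d\to\infty$, the two values are asymptotically equal and an EWE-strategy attains them. In this regime the $L_1$-constraint and equal weighting, which were introduced as safeguards against estimation error, arise from utility maximisation itself.

## A Proofs for the Drift Estimate and the Upper Bound

*Proof of Lemma 2.2.* Let $u=t+t_{est}$, and let $P_t$ be the posterior covariance of $\mu$. The posterior density is proportional to a log-concave function times a normal density with covariance $\Sigma/u$. Such a density has covariance at most $\Sigma/u$ (Brascamp and Lieb, 1976).

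By the innovation theorem and the filtering equation (Liptser and Shiryaev, 2001, Chapters 7 and 8), $dB=\sigma^{-1}(dR-m_t\,dt)$ defines an $(\mathcal F_t)$-Brownian motion, and $dm_t=P_t\Sigma^{-1}\sigma\,dB_t$. Since $0\le\Sigma^{-1/2}P_t\Sigma^{-1/2}\le I/u$, we have $P_t\Sigma^{-1}P_t\le\Sigma/u^2$.

Given $\mathcal F_\tau$, each coordinate of $m_{\tau+s}-m_\tau$ is therefore sub-Gaussian with variance parameter $\bar\sigma^2s/t_{est}^2$. The usual bound for a maximum of $2d$ sub-Gaussian variables gives the claim. □

*Proof of Proposition 3.1.* Integration by parts gives $d(|h_i|)\le|h_i|\,dR_i+S_i|d\varphi_i|$. Hence $dA\le A\,q^\top dR$, where $q_i=(h_i+\lambda|h_i|)/A$, and $q=0$ if $A=0$. Admissibility means $A\ge2\lambda\|h\|_1$, so $\|q\|_1\le(1+\lambda)/(2\lambda)$.

With $\mathcal E$ the stochastic exponential, $A/\mathcal E(\int q^\top dR)$ is non-increasing and at most $1$. Therefore
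$$\mathbb E\log L_T\le\mathbb E\int_0^T\big(q^\top m_t-\tfrac12q^\top\Sigma q\big)\,dt\le(1+\lambda)\mathcal G .$$
In the futures market the same argument applies with $q=h/A$. □

This proof also shows that $\inf_{t\le T}A_t>0$ whenever $L_T>0$. In upper bounds we may thus assume that each path of $A$ is bounded away from zero.

## B An Itô Inequality

A *state* is a pair $z=(x,h)$. Write $L(z)=x-\lambda\|h\|_1$, $A(z)=x+\lambda\|h\|_1$ and $\mathcal S=\{z:L(z)\ge0,\ x>0\}$. Define
$$(x',h')\preceq(x,h)\quad\Longleftrightarrow\quad x'+\lambda\|h'-h\|_1\le x .$$
This says that $(x',h')$ can be reached from $(x,h)$ by trading and setting cash aside. The relation is transitive. We call a function *monotone* if it is non-decreasing for $\preceq$. Both $L$ and $A$ are monotone. For $0\le\gamma\le1$,
$$(L(z),0)\preceq z\preceq(A(z),0),\qquad(1-\gamma)z\preceq z-(\gamma L(z),0).\tag{B.1}$$

**Lemma B.1.** *Let $\mathcal O$ be $\mathcal S$ or its interior. Let $\psi$ be monotone on $\mathcal O$, with $\psi,\psi_x,\psi_{xx}$ continuous. Let $(X,h)$ be adapted and càdlàg, with each path contained in a compact subset of $\mathcal O$. Suppose $J$ is an Itô process such that*
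$$(X_t,h_t)\preceq(X_s+J_t-J_s,h_s)\qquad\text{for all }s<t .$$
*Then*
$$\psi(X_t,h_t)\le\psi(X_0,h_0)+\int_0^t\psi_x\,dJ+\frac12\int_0^t\psi_{xx}\,d\langle J\rangle .$$

*Proof.* On each interval $[s,s']$ of a partition, monotonicity bounds the increment of $\psi$ by $\psi(X_s+J_{s'}-J_s,h_s)-\psi(X_s,h_s)$. Expand this to second order in the first variable and sum. As the mesh tends to zero, the sums converge in probability to the two integrals. The remainder vanishes because $\psi_{xx}$ is uniformly continuous on compact sets. □

## C Proofs for a Single Fund

*Proof of Lemma 3.2.* We may take $d=1$ and $dR=a\,dt+s\,dB$. The case $a=0$ follows from Proposition 3.1, so let $a>0$. If $s=0$, keeping $L/h$ equal to a constant $u>0$ gives the growth rate $a/(u+2\lambda)$. Letting $u\to0$ and using Proposition 3.1 settles this case.

Now let $s>0$ and $y=y(\lambda a/s^2)$, and let $\gamma$ be the claimed rate. The roots of $aq-s^2q^2/2=\gamma$ are $q_\pm=(a/s^2)(1\pm\tanh y)$. Put $u_-=1/q_+$ and $u_+=u_-+2s^2y/a$. The equation for $y$ gives $u_++2\lambda=1/q_-$.

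Define $f$ on $(0,\infty)$ by $f(u)=\log(u+2\lambda)$ for $u\ge u_+$ and
$$f'(u)=\begin{cases}1/u,&u\le u_-,\\[2pt] \dfrac\gamma a+\dfrac{s^2q_+^2}{2a}\,e^{-2a(u-u_-)/s^2},&u_-\le u\le u_+ .\end{cases}$$
Since $e^{-2y}=q_-/q_+$, the derivative $f'$ is continuous. On $[u_-,u_+]$ we have $af'+s^2f''/2=\gamma$. Thus $f''=-f'^2$ at both endpoints, and $f\in C^2$.

Outside this interval, $f''=-f'^2$ and $f'\notin(q_-,q_+)$, so $af'+s^2f''/2\le\gamma$. Inside it, $f'\in[q_-,q_+]$, so
$$(1/f')'=\frac{2(af'-\gamma)}{s^2f'^2}\ge1 .$$
Hence $1/f'-u$ increases from $0$ to $2\lambda$, and
$$1/(u+2\lambda)\le f'(u)\le1/u\qquad(u>0).\tag{C.1}$$

On $\{L>0\}$, set $\psi=\log h+f(L/h)$ for $h>0$ and $\psi=\log L$ for $h\le0$. For $h>0$, a purchase $dh$ lowers $L$ by $2\lambda\,dh$, and a sale leaves $L$ unchanged. By (C.1), neither increases $\psi$. So $\psi$ is monotone, and (B.1) gives $\log L\le\psi\le\log A$. Moreover, $ah\psi_x+s^2h^2\psi_{xx}/2\le\gamma$.

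Apply Lemma B.1 to $(X+1,h)$. The resulting local martingale is bounded below on $[0,T]$, because $\psi\ge0$ along the path. This gives $\mathbb E\log L_T\le\log2+\gamma T$.

Conversely, let $du=dR+d\ell^--d\ell^+$ be reflected in $[u_-,u_+]$, with $u_0=u_+$. Put $h=q_-\exp(q_-\ell^+-q_+\ell^-)$ and $L=uh$. Then $A_0=1$ and $dL=h\,dR-2\lambda hq_-\,d\ell^+$, so this is an admissible strategy. Along it, $d\psi=\gamma\,dt+sf'(u)\,dB$ and $\psi-\log L$ is bounded. Its growth rate is therefore $\gamma$. □

*Proof of Theorem 3.3.* The one-asset market given by $\pi=\pi^*/\|\pi^*\|_1$ has the same value of $G$ as the full market, and $\kappa=\lambda a/s^2$. Let $s>0$. Maximising over one weight gives
$$G=\frac{a^2}{2s^2}\quad(\kappa\le\tfrac12),\qquad G=\frac{a^2}{2s^2}\cdot\frac{4\kappa-1}{4\kappa^2}\quad(\kappa\ge\tfrac12).$$
Lemma 3.2 now gives $\Gamma^\pi=\Theta(\kappa)G$. If $s=0$, both sides equal $a/(2\lambda)$. The upper bound is Proposition 3.1. For $d=1$ we have $\Gamma=\Gamma^\pi$, and every $\kappa\in(0,\infty)$ occurs. □

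## D Properties of the Convex Program

In Appendices D–F, $C$ denotes a universal constant and $n$ exceeds a universal $n_0$. In Appendices D and E we measure time in units of $1/g$. Thus $g=1$, $G(m)\le1$, $\Delta=n^{-26}$ and $N\Delta=n^2$. We write $\Gamma_n=\Gamma_n(m,1)$.

If $\|\pi\|_1=1/(2\lambda)$ and $0<a\le1$, then $G(m)\le1$ gives $|m^\top\pi|\le1/a+a\|\sigma^\top\pi\|_2^2/2$. Choosing $a=\min(1,\sqrt2/\|\sigma^\top\pi\|_2)$ and rescaling, we obtain
$$|m^\top h|\le2\lambda\|h\|_1+\sqrt2\,\|\sigma^\top h\|_2\qquad(h\in\mathbb R^d).\tag{D.1}$$
For $(x,h,s)$ satisfying (4.2), the increment $D=m^\top h\Delta+s\sqrt\Delta\,\xi$ therefore satisfies
$$|m^\top h|\le Cn^3x,\qquad|D|\le Cn^{-9}x,\qquad\mathbb E|D|^3\le Cn^{-4}\Delta x^3 .\tag{D.2}$$

Call a plan *tight* if $s_k=\|\sigma^\top h_k\|_2$ throughout.

**Lemma D.1.** *We have $0\le\Gamma_n\le C$, and some optimal plan is tight.*

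*Proof.* Holding cash has value $0$. Trading does not increase $A$. We have $\log(1+u)\le u-u^2/3$ for $|u|\le1/2$, and $\mathbb E\xi^2\ge1/2$. So (D.1) gives
$$\mathbb E\log(1+D/A)\le\Delta\Big(1+\frac{\sqrt2\,s}A-\frac{s^2}{6A^2}\Big)\le C\Delta .$$
Summing over the steps gives $\Gamma_n\le C$. An optimal plan exists by compactness.

Suppose that $\|\sigma^\top h_k\|_2=(2q-1)s_k$ at some node, with $1/2\le q<1$. Replace $s_k$ by $\|\sigma^\top h_k\|_2$. Replace the continuation after each outcome $\xi$ by the convex combination, with weights $q$ and $1-q$, of the old continuations after $\xi$ and $-\xi$. The constraints are preserved by convexity. The value does not decrease, by concavity and the symmetry of $\xi$. Repeating this level by level from the root gives a tight plan. □

For a function of the state, write
$$\mathcal L\psi=m^\top h\,\psi_x+\tfrac12\|\sigma^\top h\|_2^2\,\psi_{xx}.$$

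**Lemma D.2.** *There is a monotone function $\psi$ on $\mathcal S$, with $\psi,\psi_x,\psi_{xx}$ continuous, such that*
$$|\psi-\log A|\le\log n,\qquad0\le\psi_x\le Cn/A,\qquad-Cn^2/A^2\le\psi_{xx}\le0,\tag{D.3}$$
$$\mathcal L\psi\le\Gamma_n+\frac Cn-\frac{\|\sigma^\top h\|_2^2}{8nA^2}.\tag{D.4}$$

*Proof. Step 1: averaging over time.* For $L(z)>0$, let $V_k(z)$ be the maximal expected logarithm of the final liquidation value over $k$-step plans with $(x_0^-,h_{-1})=z$. In particular, $V_0=\log L$. Each $V_k$ is concave and monotone, and $V_k(cz)=V_k(z)+\log c$ for $c>0$. By (B.1),
$$\log L\le V_k-V_k(1,0)\le\log A .$$
The average
$$w=\frac1N\sum_{k=0}^{N-1}\big(V_k-V_k(1,0)\big)$$
has the same three properties and lies between $\log L$ and $\log A$. Being finite and concave on $\{L>0\}$, it is continuous there.

Suppose $(x,h,s)$ satisfies (4.2) with $x>0$. Then $A/L\le2n+1$. Not trading is feasible, so $\mathbb EV_k(x+D,h)\le V_{k+1}(x,h)$. Summing over $k$ gives
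$$\mathbb Ew(x+D,h)-w(x,h)\le\frac{V_N(1,0)+\log(2n+1)}N\le\Delta\Big(\Gamma_n+\frac Cn\Big).\tag{D.5}$$

*Step 2: smoothing in wealth.* Let $\chi$ be a smooth probability density supported in $[3/n,4/n]$, with $\int|\chi^{(j)}|\le Cn^j$ for $j=1,2$. On $\mathcal S$ define
$$\psi^0(x,h)=\int w(x+aA,h)\chi(a)\,da=\frac1A\int w(x',h)\,\chi\Big(\frac{x'-x}A\Big)dx',$$
where $A=A(x,h)$. The first expression shows that $\psi^0$ is monotone and that $|\psi^0-\log A|\le\log n$. The second shows that $\psi^0$ and its $x$-derivatives are continuous.

By homogeneity, it suffices to estimate the derivatives at a state with $A=1$. The function $W(u)=w(x+u,h)$ is increasing and concave on $u>0$. Since $L(x+u,h)\ge u$, (B.1) gives $W(u-\gamma u)\ge W(u)+\log(1-\gamma)$. Hence $0\le W'(u)\le1/u$.

For $|u|\le1/n$, put
$$F(u)=\int(1+a)W(a+u)\chi(a)\,da .$$
Integration by parts gives $|F^{(j)}|\le Cn^j$ for $j=1,2,3$. Since $\psi^0(x+u,h)=\int W(a+(1+a)u)\chi(a)\,da$, we have
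$$\psi^0_x=F'(0),\qquad\psi^0_{xx}=\int(1+a)^2\chi(a)\,dW'(a)\in[2F''(0),F''(0)].\tag{D.6}$$
Here we used that $dW'$ is a negative measure. This proves the bounds (D.3) for $\psi^0$.

*Step 3: the generator.* Let $s=\|\sigma^\top h\|_2$, and first suppose $s\le n^3/2$. Since $x\ge1/2$, the triple $(x+a,h,s)$ satisfies (4.2) for every $a$ in the support of $\chi$. By (D.5) and Lemma D.1,
$$\mathbb EF(D)-F(0)\le\Delta(\Gamma_n+C/n).$$
On the other hand, $\mathbb E\xi=0$, $\mathbb E\xi^2\le1$ and $F''\le0$. Taylor's formula and (D.2) give
$$\mathbb EF(D)-F(0)\ge\Delta\big(m^\top h\,F'(0)+\tfrac12s^2F''(0)\big)-C\Delta/n .$$
With (D.6), this yields $\mathcal L\psi^0\le\Gamma_n+C/n$.

If $s>n^3/2$, then (D.1) and $\psi^0_{xx}\le0$ give $\mathcal L\psi^0\le Cn(1+s)\le s^2/(8n)$. For every $s$,
$$\mathcal L\log A\le1+\sqrt2s-s^2/2\le3-s^2/4 .$$
Therefore $\psi=(1-1/n)\psi^0+n^{-1}\log A$ has all the stated properties. □

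## E Comparison on a Single Window

We compare the stock market on $[0,n^2]$ with the program for a fixed vector $m$ with $G(m)\le1$. In this appendix, expectations and probabilities are conditional on $\mathcal F_0$. Put $\varepsilon=n^{-60}$ and $b=\lambda^{2/3}\ge\lambda$, and assume
$$b\le\varepsilon,\qquad\bar\sigma^2\le\varepsilon^2b,\qquad\mathbb E\|m_t-m\|_\infty\le\varepsilon\lambda\quad(t\le n^2).\tag{E.1}$$
By (D.1), $\|m\|_\infty\le2\lambda+\sqrt2\bar\sigma$. Consequently,
$$b\bar\sigma/\lambda\le\varepsilon,\qquad\bar\sigma^2/b\le\varepsilon,\qquad\|m\|_\infty\le b\|m\|_\infty/\lambda\le4\varepsilon .\tag{E.2}$$
We will also use $\|\sigma^\top h\|_2\le\bar\sigma\|h\|_1$.

**Lemma E.1.** *Assume (E.1), and let $t\le n^2$ be $\mathcal F_0$-measurable. Every admissible strategy with $\inf_{[0,t]}A>0$, started from any state, satisfies*
$$\mathbb E\log(A_t/A_0)\le t(\Gamma_n+C/n)+C\log n .$$

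*Proof.* Let $\tilde S_i$ start at $S_i(0)$, and update it to $S_i$ whenever $Y_i=\log(S_i/\tilde S_i)$ reaches $\pm b$. Define
$$\tilde h_i=(1-3b)\varphi_i\tilde S_i,\qquad\tilde X=X+\frac{2\lambda}b\sum_i|\varphi_i|\tilde S_iY_i^2 .$$
Then $(\tilde X,\tilde h)\in\mathcal S$, and $\tilde A=A(\tilde X,\tilde h)$ lies in $[A/2,2A]$.

The process $\tilde h$ changes for two reasons. If both occur at once, we treat the update first.

- An update of stock $i$ lowers $\tilde X$ by $2b\lambda|\varphi_i|\tilde S_i$, evaluated just before the update. This is at least $\lambda$ times the absolute change in $\tilde h_i$.
- A trade in stock $i$ lowers $\tilde X$ by at least $\lambda(e^{-b}-2b)\tilde S_i|d\varphi_i|\ge\lambda|d\tilde h_i|$.

By Itô's formula, the remaining part of $d\tilde X$ is $dJ=q^\top dR+c\,du$, where
$$q_i=h_i+\frac{4\lambda}b|\varphi_i|\tilde S_iY_i,\qquad c=\frac{2\lambda}b\sum_i|\varphi_i|\tilde S_i\Sigma_{ii}(1-Y_i).$$
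Thus Lemma B.1 applies to $(\tilde X,\tilde h)$, $J$ and the function $\psi$ of Lemma D.2.

We have $|q_i-\tilde h_i|\le Cb|\tilde h_i|$ and $\|\tilde h\|_1\le\tilde A/\lambda$. By (E.2),
$$|q^\top m_u+c-\tilde h^\top m|\le C\tilde A\big(\varepsilon+\|m_u-m\|_\infty/\lambda\big),\qquad\|\sigma^\top(q-\tilde h)\|_2\le C\varepsilon\tilde A .$$
Put $s=\|\sigma^\top\tilde h\|_2/\tilde A$. By (D.3) and (D.4), the drift in Lemma B.1 is at most
$$\Gamma_n+\frac Cn-\frac{s^2}{8n}+Cn^2\varepsilon s+Cn\big(\varepsilon+\|m_u-m\|_\infty/\lambda\big).$$
The two terms containing $s$ sum to at most $Cn^5\varepsilon^2$. The expected drift is therefore at most $\Gamma_n+C/n$. The stochastic integral has an integrand bounded by $Cn\bar\sigma/\lambda$. Finally, $|\psi(\tilde X,\tilde h)-\log A|\le\log2n$. □

**Lemma E.2.** *Assume (E.1), and take a tight plan with value $\gamma\ge0$. There is an admissible strategy on $[0,n^2]$ that starts with cash $1$ and ends with cash $M$, where*
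$$\mathbb E\log M\ge n^2\gamma-1 .$$
*In the futures market with drift $m$, this holds without (E.1).*

*Proof.* Choose unit vectors $o_k$ with $\sigma^\top h_k=s_ko_k$. Define recursively
$$Z_{k+1}=o_k^\top(B_{(k+1)\Delta}-B_{k\Delta})/\sqrt\Delta,\qquad\xi_{k+1}=Q(Z_{k+1}).$$
The $Z_k$ are independent standard normal variables. Hence the final liquidation value $L^*$ of the plan satisfies $\mathbb E\log L^*=n^2\gamma$.

*One step.* At time $k\Delta$ the investor moves to the state $\alpha_k(x_k,h_k)$ and sets any surplus cash aside. Here $\alpha_0=1$, and the later $\alpha_k$ are defined below. During the step, the amount in stock $i$ is restored to $\alpha_kh_{k,i}$ whenever its log price has moved by $b$ since that amount was last set.

Let $(X_u,H_u)$ be the resulting state at time $k\Delta+u$, divided by $\alpha_kx_k$. With $h=h_k/x_k$, put
$$I_u=m^\top h\,u+h^\top\sigma(B_{k\Delta+u}-B_{k\Delta}),\qquad e_u=|X_u-1-I_u|+\lambda\|H_u-h\|_1 .$$
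These processes do not depend on $\alpha_k$, so we can define them for every step. We have $|H_i-h_i|\le2b|h_i|$ and $\|h\|_1\le1/\lambda$.

The difference $X-1-I$ consists of a drift term, a martingale and the costs. By (E.1), (E.2) and Doob's inequality, the first two have expected absolute supremum at most $C\varepsilon$.

For the costs, let $K_i$ count the restorations of stock $i$ during the step. Apply Itô's formula to the squared log return since the last restoration. This gives
$$b^2\,\mathbb E[K_i\mid\mathcal F_{k\Delta}]\le\mathbb E\Big[\int_{k\Delta}^{(k+1)\Delta}\big(2b\|m_t\|_\infty+2\bar\sigma^2\big)dt\;\Big|\;\mathcal F_{k\Delta}\Big].$$
The costs are at most $2b\lambda\sum_i|h_i|K_i$, so their expectation is also at most $C\varepsilon$. Hence
$$\mathbb E\sup_{u\le\Delta}e_u\le C\varepsilon .\tag{E.3}$$

*Stopping.* If $e_u+|I_u|$ reaches $1/(20n)$, the investor liquidates and holds cash for the rest of the window. Upward jumps of $e$ are at most $2b$. Up to and including the stop, the normalised liquidation value is therefore at least
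$$\frac1{n+1}-\frac1{20n}-2b\ge\frac1{2n}.$$
Over one step, $I$ has drift at most $Cn^{-23}$ in absolute value and variance at most $n^{-20}$. By (E.3), Markov's inequality and the Gaussian tail bound, a stop in a given step has probability at most $Cn\varepsilon$.

*Continuing.* Put $z=(x_{k+1}^-,h_k)/x_k$ and
$$r_k=e_\Delta+\big|1+I_\Delta-x^-_{k+1}/x_k\big|\le e_\Delta+n^{-10}|Z_{k+1}-\xi_{k+1}| .$$
Then $\mathbb Er_k\le Cn^{-30}$. By (D.2), $L(z)\ge1/(2n)$, and $r_k\le1/(10n)$ if there was no stop. In that case (B.1) gives
$$(1-2nr_k)z\preceq z-(r_k,0)\preceq(X_\Delta,H_\Delta).$$
By (4.1), the investor can continue with $\alpha_{k+1}=\alpha_k(1-2nr_k)$. After the last step the investor liquidates and receives at least $\alpha_NL^*$.

*The loss.* A stop in step $k$ leaves at least $\alpha_kx_k/(2n)$, while $L^*\le x_ke^N$ by (4.1) and (D.2). In all cases,
$$\log M\ge\log L^*-4n\sum_{k<N}r_k-2N\,\mathbb I(\text{stop}).$$
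The two subtracted terms have total expectation at most $CNn^{-29}+CN^2n\varepsilon\le C/n\le1$.

In the futures market no restoration is needed. Then $e\equiv0$, and (E.1) is not used. □

## F Proofs of the Main Results

We return to the original unit of time.

*Proof of Theorem 4.1.* Repeating the strategy of Lemma E.2 in the futures market gives
$$\Gamma(m)\ge\Gamma_n(m,g)-g/n^2 .$$
Now consider the futures market with any drift $m'$. Apply Lemma B.1 with $J=\int h^\top dR$ and the function of Lemma D.2 constructed for $m$. Since $\psi_x\|h\|_1\le Cn/\lambda$,
$$\Gamma(m')\le\Gamma_n(m,g)+Cg/n+Cn\|m'-m\|_\infty/\lambda .$$
Taking $m'=m$ completes the proof. □

By definition, $|G(m')-G(m)|\le\|m'-m\|_\infty/(2\lambda)$. Combine the two inequalities in the last proof, let $g\downarrow G(m)$, and exchange $m$ and $m'$. This gives
$$|\Gamma(m')-\Gamma(m)|\le CG(m)/n+Cn\|m'-m\|_\infty/\lambda .\tag{F.1}$$
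In particular, $\Gamma$ is continuous.

*Proof of Theorem 4.2.* Suppose $\lambda\le n^{-90}$. Put $\varepsilon=n^{-60}$ and
$$g_*=\varepsilon^{-2}\lambda^{-2/3}\big(\bar\sigma^2+\beta^{2/3}\big).$$
Let $\tau_0=0$. Given $\tau_j$, round $m_{\tau_j}$ to a point $\bar m_j$ of a fixed countable grid, with $\|\bar m_j-m_{\tau_j}\|_\infty\le\varepsilon\lambda g_*/2$. Set
$$g_j=\max\{G(\bar m_j),g_*\},\qquad\tau_{j+1}=\tau_j+n^2/g_j .$$
Let $\ell_j$ be the length of $[\tau_j,\tau_{j+1}]\cap[0,T]$. It is $\mathcal F_{\tau_j}$-measurable.

We have $\beta g_j^{-3/2}\le\varepsilon^3\lambda$. So Assumption 2.1 gives
$$\mathbb E\big[\|m_{\tau_j+s}-\bar m_j\|_\infty\mid\mathcal F_{\tau_j}\big]\le\varepsilon\lambda g_j\qquad(s\le n^2/g_j).\tag{F.2}$$
Measuring time in units of $1/g_j$ divides the drifts and $\Sigma$ by $g_j$. Thus (E.1) holds on each window. Since $\bar m_j$ takes countably many values, Appendix E can be applied to each value separately.

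By (F.2), $g_j\le2g_*+2\mathbb E[G(m_{\tau_j+s})\mid\mathcal F_{\tau_j}]$ throughout the window. Therefore
$$\mathbb E\sum_jg_j\ell_j\le2(Tg_*+\mathcal G).\tag{F.3}$$
Each complete window has $g_j\ell_j=n^2$, so the number of windows meeting $[0,T]$ has finite expectation. Theorem 4.1 and (F.1)–(F.3) yield
$$\Big|U-\mathbb E\sum_j\ell_j\Gamma_n(\bar m_j,g_j)\Big|\le\frac Cn(Tg_*+\mathcal G).\tag{F.4}$$

For the upper bound, sum Lemma E.1 over the windows, using $L_T\le A_T$ and $A_0\le1$. For the lower bound, use Lemma E.2 with an optimal tight plan on each complete window, and hold cash on the final incomplete one. That last window contributes at most $Cn^2$ to the sum in (F.4), by Lemma D.1.

In both cases, summation and expectation may be interchanged. Indeed, the pathwise bounds in Appendix E have conditional $L^1$-norms bounded in terms of $n$ and $\lambda$, and the number of windows is integrable. We obtain
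$$|V-U|\le\frac Cn(Tg_*+\mathcal G)+Cn^2 .$$
By Theorem 3.3, $\mathcal G\le U/c_*$. Choose $n=\lceil C'/\delta\rceil$ for a large universal $C'$. Since $\delta\le1/2$, part (i) follows for a sufficiently large universal $p$.

For part (ii), let $\pi_j\in\mathcal P$ maximise $\Gamma^\pi(m_{\tau_j})$. On window $j$, use an optimal tight plan for the one-asset market given by $\pi_j$ and $\bar m_j$. Its $L_1$-restricted value is at most $g_j$, and the plan is also a tight plan for the full market. Theorem 4.1 applies to this one-asset market. Inequality (F.1) holds for each $\Gamma^\pi$, because $|\pi^\top(m'-m)|\le\|m'-m\|_\infty$. The proof of the lower bound is then unchanged. □

*Proof of Proposition 4.3.* Let $dR_1=a\,dt+dB_1$ and $dR_2=-dB_1$, where $a=c_0\lambda^{1/3}$ and $0<c_0\le1/2$. The portfolio $(1,1)^\top/(4\lambda)$ shows that $G\ge a/(4\lambda)$. Hence $U\ge c_*c_0T\lambda^{-2/3}/4$.

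Put $\zeta=\sqrt{1-a}-1$, so that $|\zeta|\le a$ and $\zeta+\zeta^2/2=-a/2$. Consider
$$dY=f(Y)\,dt+\zeta\,dB_1,\qquad f(y)=-\frac{8\zeta^2}\lambda\tan\frac{4y}\lambda .$$
By Feller's test, $Y$ stays between the two poles of $f$ nearest to zero, so $|Y|<\lambda/2$. Its stationary density is proportional to $\cos^4(4y/\lambda)$. Start $Y$ independently in this law. Then $\mathbb Ef(Y)^2\le Ca^4/\lambda^2$.

The prices $\hat S_1=S_1e^Y$ and $\hat S_2=S_2e^{-Y}$ lie within the bid-ask spreads. Their returns are
$$\pm(1+\zeta)(\theta\,dt+dB_1),\qquad\theta=\frac{a/2+f(Y)}{1+\zeta}.$$
Every admissible strategy satisfies $0\le L\le1+\int\varphi^\top d\hat S$. Multiplying the right side by $\mathcal E(-\int\theta\,dB_1)$ gives a nonnegative local martingale. By Jensen's inequality,
$$V\le\tfrac12\mathbb E\int_0^T\theta^2dt\le CT\big(a^2+a^4/\lambda^2\big)\le Cc_0^2T\lambda^{-2/3}.$$
A sufficiently small $c_0$ gives the claim. □

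## G Proof for the Equicorrelated Market

*Proof of Theorem 5.1.* Constants may now depend on the fixed model parameters. By Lemma 2.2,
$$\mathcal R=O\big(\lambda^{-2/3}(\log2d)^{1/3}\big).\tag{G.1}$$

On the orthogonal complement of $\mathbf 1$, the prior covariance is $\nu^2I$. The average observed return has noise covariance $vI/(t+t_{est})$ there. The normal updating formula therefore shows that $m_t$ has the law of
$$c\mathbf 1+\nu_t(Z_1,\dots,Z_d)^\top ,$$
where the $Z_i$ are independent standard normal variables and $c$ is a random scalar with $\mathbb Ec^2\le C$. For revealed drifts the same holds with $\nu_t=\nu$.

We have $\pi^\top\Sigma\pi=v\|\pi\|_2^2+\eta^2\rho(\mathbf 1^\top\pi)^2$. Hence, for every $a\ge0$,
$$G(m_t)\le\frac{c^2}{2\eta^2\rho}+\frac a{2\lambda}+\sum_{i=1}^d\frac{(\nu_t|Z_i|-a)_+^2}{2v}.$$
It follows that
$$\mathcal G\le C+d\int_0^T\Lambda_t(\lambda d)\,dt .\tag{G.2}$$

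*Part (ii).* Let $a$ attain $\Lambda_t(\omega)$, and put $q(z)=\operatorname{sgn}(z)(\nu_t|z|-a)_+/v$. The first-order condition says that $\mathbb E|q(Z)|\le1/(2\omega)$, with equality if $a>0$. Thus
$$\mathbb E\big[\nu_tZq(Z)-vq(Z)^2/2\big]=\Lambda_t(\omega).$$
Centre the weights $q(Z_i)$ so that they sum to zero, and multiply them by $1-\epsilon$. By the law of large numbers, they satisfy the $L_1$-constraint with probability tending to one, and
$$G(m_t)/d\ge(1-\epsilon)\Lambda_t(\omega)-o_{\mathbb P}(1).$$
Fatou's lemma and (G.2) give $\mathcal G/d\to\int_0^T\Lambda_t(\omega)\,dt>0$. Since $\mathcal R=o(d)$, Theorems 3.3 and 4.2 prove (ii).

*Part (i).* The upper bound follows from Proposition 3.1 and (G.2), taking $a=0$ in $\Lambda_t$. Since $V$ decreases in $\lambda$, a lower bound is obtained by raising the cost to $\omega/d$ for a fixed $\omega>0$.

Use the fund proportional to the centred vector $(Z_i-\bar Z)_i$. In the notation of Lemma 3.2,
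$$\frac{a^2}{ds^2}\to\frac{\nu_t^2}v,\qquad\frac{\lambda a}{s^2}\to\frac{\omega\nu_t\,\mathbb E|Z|}v$$
in probability. Apply Lemma 3.2, Fatou's lemma and part (ii), and then let $\omega\to0$.

*Parts (iii) and (iv).* Let $z_d=\sqrt{2\log(\lambda d)}\to\infty$, and let $D_d$ be the right side of (5.1). We have $\mathbb E(|Z|-z_d)_+^2\le C/(\lambda d)$. Taking $a=\nu_tz_d$ in $\Lambda_t$, (G.2) gives
$$U\le\mathcal G\le(1+o(1))D_d .$$

Let $j=\lceil1/\lambda\rceil$. Let $\mathcal P$ consist of the portfolios with $j$ weights $1/(2j)$, $j$ weights $-1/(2j)$ and all other weights zero. Each has variance $s^2=v/(2j)$. By Lemma 3.2 and the identity in (3.1), $\Gamma^\pi(m_t)$ increases with $|m_t^\top\pi|$ on $\mathcal P$. It is therefore maximised by the fund described in (iii).

Fix $\epsilon\in(0,1)$. The number of $Z_i$ above $(1-\epsilon)z_d$ is binomial with mean $d(\lambda d)^{-(1-\epsilon)^2+o(1)}$. This mean divided by $j$ tends to infinity. The same holds for the lower tail.

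With probability tending to one, the fund thus has drift $a\ge(1-\epsilon)\nu_tz_d$. Also, $\lambda a/s^2\ge2a/v\to\infty$. By Lemma 3.2 and (3.1), its growth rate is $(1+o(1))a/(2\lambda)$. Fatou's lemma gives
$$U\ge\mathbb E\int_0^T\max_{\pi\in\mathcal P}\Gamma^\pi(m_t)\,dt\ge(1-o(1))D_d .$$

Finally, $\mathcal R=o(D_d)$ by (G.1), since $\log d=\log(\lambda d)+\log(1/\lambda)$. Theorem 4.2 and Proposition 3.1 now give (iv). If $\lambda\to0$, we let $\delta\to0$ sufficiently slowly and obtain (iii). □
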